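\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On a Short Complexity Proof for Second-Order Certified Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doikov and Koloskova showed that Newton's method with gradient regularization, followed by Gaussian noise, achieves certified unlearning for linear models with a quasi-self-concordant loss and a uniformly convex regularizer of degree $p$. The accuracy enters their iteration bound only through an additive logarithm. We give a short, self-contained proof of this result. It rests on one observation: the gradient norm never increases, and a linear combination of the gradient norm and the functional residual drops by a quarter of the gradient norm at every step. The iteration bound is then a geometric series. The unlearning certificate follows by integrating a pointwise inequality between three Gaussian densities. We also correct an exponent. The original statement prints $1/p$, while both the original proof and ours give $1/(p-1)$, and we show that this cannot be lowered.
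\end{abstract}

\section{Introduction}

\subsection{Certified Unlearning and Newton's Method}

A model $x_F^\star$ has been fitted to a dataset, and part of the data is then withdrawn. Retraining on the rest would produce a model $x_f^\star$. An \emph{unlearning algorithm} starts from $x_F^\star$ and tries to imitate this outcome at lower cost. Let $y$ be its random output, and let $y^\star$ be its output when it starts from $x_f^\star$ with nothing to forget. The algorithm is \emph{$(q,\delta)$-unlearning} if every measurable set $Y$ satisfies
\begin{equation}\label{DefUnlearning}
\P(y\in Y)\le e^q\,\P(y^\star\in Y)+\delta,
\qquad
\P(y^\star\in Y)\le e^q\,\P(y\in Y)+\delta .
\end{equation}
Doikov and Koloskova~\cite{DK} ask for~\eqref{DefUnlearning} together with the accuracy guarantee
\begin{equation}\label{OptGuarantee}
\E\|y-x_f^\star\|\le\epsilon .
\end{equation}
Their main result has two parts. Theorem~3.2 of~\cite{DK} bounds the number of regularized Newton steps needed to approach $x_f^\star$. Theorem~3.3 of~\cite{DK} turns that proximity into~\eqref{DefUnlearning} and~\eqref{OptGuarantee}. We reprove both parts from the definitions.

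The only earlier proof of the iteration bound that we know is the one in~\cite{DK}. Write $f_k$ for the functional residual, $g_k$ for the (sub)gradient norm, and $M$ for the constant of quasi-self-concordance~\cite{Bach}. That proof imports the inequality
\begin{equation}\label{OldProgress}
f_k-f_{k+1}\ \ge\ \frac{g_k}{2M}\Bigl[\frac{g_{k+1}}{g_k}\Bigr]^2
\end{equation}
from~\cite[Theorem~3.2]{Doikov}. It integrates the uniform convexity condition and minimizes the resulting lower model, so as to bound $g_k$ below by a power of $f_k$. It passes to the sequence $f_k^{1/p}$ by concavity. Finally, it removes the ratios $g_{k+1}/g_k$ by the inequality of arithmetic and geometric means and a linearization of the exponential, as in~\cite{DN,DMN}. For Lipschitz Hessians, Mishchenko~\cite{Mishchenko} handles such ratios by separating two kinds of iterations and using $g_{k+1}\le 2g_k$.

\subsection{Contributions}

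Our proof replaces this chain by two \emph{linear} inequalities, in which no ratio of gradients appears.

\begin{itemize}
\item We show that $g_{k+1}\le g_k$, and that $V_k=Mf_k+g_k$ satisfies $V_{k+1}\le V_k-g_k/4$ (Lemma~\ref{LemmaStep}). With $t$ the scaled step length, these come down to $t(2-t)\le1$ and $t(1-t)\le\frac14$. We have not found either statement in earlier work on this method.

\item We deduce the iteration bound (Theorem~\ref{TheoremNewton}) by adding up the times needed to halve $g_k$. It holds for the last iterate, for every $p\ge2$, and for nonsmooth regularizers and constraints. Uniform convexity is used only as it is defined.

\item We prove the certificate with the same noise level as in~\cite{DK} (Theorem~\ref{TheoremUnlearning}). The proof needs no tail estimate and no splitting of integrals.

\item We show that the exponent $1/p$ printed in~\cite[Theorem~3.2]{DK} is false in general (Proposition~\ref{PropositionLower}). The theorem we prove has the exponent $1/(p-1)$, which is what the argument in~\cite{DK} establishes.
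\end{itemize}

\subsection{Notation}

For a symmetric matrix $B\succ0$ of order $d$, put $\|x\|=\la Bx,x\ra^{1/2}$ and $\|s\|_*=\la s,B^{-1}s\ra^{1/2}$. Then $\|Bx\|_*=\|x\|$ and $\la s,x\ra\le\|s\|_*\|x\|$. We write $\log_2^+z=\log_2\max\{1,z\}$.

A proper closed convex function $\psi$ is \emph{uniformly convex} of degree $p\ge2$ with constant $\mu>0$ if
\begin{equation}\label{UConvex}
\la\psi'(x)-\psi'(y),x-y\ra\ \ge\ \mu\|x-y\|^p
\end{equation}
whenever $\psi'(x)\in\partial\psi(x)$ and $\psi'(y)\in\partial\psi(y)$.

\section{Optimization Problem}

The setting is that of~\cite{DK}. Let $f$ and $u$ be the convex differentiable losses on the retained and the withdrawn data. The full loss is
\[
F=(1-\gamma)f+\gamma u,\qquad 0\le\gamma<1 .
\]
Given a regularizer $\psi$ satisfying~\eqref{UConvex}, the points $x_F^\star$ and $x_f^\star$ are the minimizers of $F+\psi$ and $f_\psi:=f+\psi$. Optimality of $x_F^\star$ supplies the subgradient $\psi'(x_F^\star):=-\nabla F(x_F^\star)$. The \emph{prediction error} on the withdrawn data, and the radius it determines, are
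\[
\pi(x_F^\star):=\|\nabla u(x_F^\star)+\psi'(x_F^\star)\|_*,
\qquad
R:=\Bigl[\frac{\gamma\,\pi(x_F^\star)}{(1-\gamma)\mu}\Bigr]^{\frac1{p-1}} .
\]
At $x_F^\star$ we have $(1-\gamma)(\nabla f+\psi')=-\gamma(\nabla u+\psi')$, and so
\begin{equation}\label{InitGradient}
\|\nabla f(x_F^\star)+\psi'(x_F^\star)\|_*=\mu R^{p-1}.
\end{equation}
We will use the standard fact that a small subgradient controls both the distance and the residual. All proofs are in Appendix~\ref{SectionProofs}.

\begin{lemma}\label{LemmaDistance}
If $s\in\partial f_\psi(x)$ and $\|s\|_*\le\mu\rho^{p-1}$ for some $\rho\ge0$, then
\[
\|x-x_f^\star\|\le\rho,\qquad f_\psi(x)-f_\psi(x_f^\star)\le\rho\|s\|_* .
\]
\end{lemma}

\subsection{Examples and Assumptions}

\begin{assumption}[Quasi-self-concordant linear model]\label{AssumptionQSC}
The retained loss is $f(x)=\frac1n\sum_{i=1}^n\ell(\la a_i,x\ra)$, where $\ell$ is convex and three times differentiable, and $|\ell'''|\le M\ell''$ for some $M\ge0$. The norm is given by
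\[
B:=\sum_{i=1}^n a_ia_i^\top\succ0 .
\]
\end{assumption}

The logistic and exponential losses have $M=1$, and the quadratic loss has $M=0$. When $u$ is the average loss on $m$ further points, $\gamma=m/(n+m)$. The regularizer $\frac cp\|x\|^p$ satisfies~\eqref{UConvex} with $\mu=2^{2-p}c$; see~\cite[Section~4.2.2]{Nesterov}.

\section{Algorithm}

Algorithm~\ref{MainAlgorithm} is the method of~\cite{DK}. The two runs compared in~\eqref{DefUnlearning} use the same $B$, $\sigma$ and $K$.

\begin{algorithm}[ht]
\caption{Second-order unlearning~\cite{DK}}\label{MainAlgorithm}
\begin{algorithmic}[1]
\REQUIRE $x_0=x_F^\star$, a matrix $B\succ0$, a noise level $\sigma>0$, a number of steps $K$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $x_{k+1}$ be the minimizer of $m_k(x)=\la\nabla f(x_k),x\ra+\frac12\la H_k(x-x_k),x-x_k\ra+\psi(x)$.
\ENDFOR
\STATE Output $y_K=x_K+\xi$, where $\xi\sim\mathcal N(0,\sigma^2B^{-1})$.
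\end{algorithmic}
\end{algorithm}

Optimality of $x_{k+1}$ supplies the next subgradient,
\begin{equation}\label{Subgradient}
\psi'(x_{k+1}):=-\nabla f(x_k)-H_k(x_{k+1}-x_k)\ \in\ \partial\psi(x_{k+1}).
\end{equation}
We set $s_k:=\nabla f(x_k)+\psi'(x_k)$, $\;g_k:=\|s_k\|_*$, and $f_k:=f_\psi(x_k)-f_\psi(x_f^\star)$.

\subsection{Newton Method with Gradient Regularization}

The Newton instance of the algorithm~\cite{Doikov,DK} takes
\begin{equation}\label{MatrixChoice}
H_k:=\nabla^2f(x_k)+Mg_kB .
\end{equation}
The step is well defined even if $H_k$ is singular. In that case $M=0$ or $g_k=0$, and $x_f^\star$ minimizes $m_k$, uniquely by~\eqref{UConvex}. We measure progress by
\[
\boxed{\,V_k:=Mf_k+g_k\,}
\]
The reason is that a long step lowers the objective and a short step lowers the gradient, so the sum falls in either case.

\begin{lemma}\label{LemmaStep}
Under Assumption~\ref{AssumptionQSC}, every step with~\eqref{MatrixChoice} satisfies $M\|x_{k+1}-x_k\|\le1$ and
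\begin{equation}\label{Progress}
g_{k+1}\le g_k,\qquad V_{k+1}\le V_k-\tfrac14g_k .
\end{equation}
\end{lemma}

The proof starts from the same Taylor estimate and optimality condition as~\cite{Doikov}. The optimality condition bounds the sum of a curvature term and a regularization term. Earlier analyses~\cite{Doikov,SJD} bound each term separately. We keep the sum, which gains a factor $1-M\|x_{k+1}-x_k\|$ in the Taylor remainder. This factor yields both inequalities in~\eqref{Progress}.

For first-order methods, gradient monotonicity and potentials containing the squared gradient norm are familiar tools; see~\cite{DW}. Summing halving times, which gives the next theorem, is the usual argument for restart schemes; see~\cite{RA}.

\begin{theorem}\label{TheoremNewton}
Let Assumption~\ref{AssumptionQSC} and~\eqref{UConvex} hold, and let $\varepsilon>0$. The iterates with~\eqref{MatrixChoice} satisfy $\|x_K-x_f^\star\|\le\varepsilon$ for every
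\begin{equation}\label{Complexity}
K\ \ge\ 16(p-1)\,M\Bigl[\frac{\gamma\,\pi(x_F^\star)}{(1-\gamma)\mu}\Bigr]^{\frac1{p-1}}
+8\Bigl\lceil\log_2^+\frac{\gamma\,\pi(x_F^\star)}{(1-\gamma)\mu\,\varepsilon^{p-1}}\Bigr\rceil .
\end{equation}
\end{theorem}

The $O(\cdot)$ notation of~\cite{DK} suppresses rounding and factors depending on $p$ and $1/(1-\gamma)$. In that notation, \eqref{Complexity} reads
\begin{equation}\label{ComplexityO}
K=O\Bigl(M\Bigl[\frac\gamma\mu\pi(x_F^\star)\Bigr]^{\frac1{p-1}}+\log\frac{\gamma\,\pi(x_F^\star)}{\mu\,\varepsilon^{p-1}}\Bigr).
\end{equation}
This is Theorem~3.2 of~\cite{DK}, except that the exponent is printed there as $1/p$. Carrying out the last substitution in that proof gives the leading term $2(p-1)MR$, which is ours with a smaller absolute constant. When $\gamma\pi(x_F^\star)\le\mu$, the bound~\eqref{ComplexityO} implies the printed one. In general the printed bound fails.

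\begin{proposition}\label{PropositionLower}
For each $p\ge2$ there is a family of exponential regression problems with $M=1$, $\gamma=\frac12$ and $R\to\infty$ on which the method needs at least $(\frac12-o(1))R$ steps to reach $\|x_K-x_f^\star\|\le1$.
\end{proposition}

On this family the exponent $1/p$, or any exponent below $1/(p-1)$, would promise $o(R)$ steps. The proposition is not used in the other proofs.

\subsection{Certified Unlearning Guarantee}

The next statement is Theorem~3.3 of~\cite{DK}. It needs neither Assumption~\ref{AssumptionQSC} nor uniform convexity. It allows any matrices $H_k\succeq0$ for which the steps are uniquely defined. We take $\delta<1$, since~\eqref{DefUnlearning} is trivial otherwise.

\begin{theorem}\label{TheoremUnlearning}
Let $B\succ0$ and $q,\delta\in(0,1)$, and suppose that $\|x_K-x_f^\star\|\le\varepsilon$. With
\begin{equation}\label{Sigma}
\sigma:=\frac\varepsilon q\max\Bigl\{1,\,2\sqrt{2\ln\tfrac2\delta}\Bigr\},
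\end{equation}
Algorithm~\ref{MainAlgorithm} is $(q,\delta)$-unlearning, and $\E\|y_K-x_f^\star\|\le\sqrt{\varepsilon^2+\sigma^2d}$.
\end{theorem}

This is the classical Gaussian mechanism~\cite{DR,NTZ}, which~\cite{DK} analyzes through a tail bound on the log-likelihood ratio. Our proof applies the exponential tilting behind that tail bound directly to the densities. The same idea underlies the R\'enyi approach to privacy~\cite{Mironov}, so only the form of this argument is ours.

The maximum in~\eqref{Sigma} equals its second entry. Choosing $\varepsilon$ so that $\varepsilon^2+\sigma^2d=\epsilon^2$ and combining the two theorems gives the full result.

\begin{corollary}
Let Assumption~\ref{AssumptionQSC} and~\eqref{UConvex} hold. Given $q,\delta\in(0,1)$ and $\epsilon>0$, use~\eqref{MatrixChoice} and~\eqref{Sigma} with $\varepsilon=\epsilon\,(1+8dq^{-2}\ln\frac2\delta)^{-1/2}$. Then Algorithm~\ref{MainAlgorithm} satisfies~\eqref{DefUnlearning} and~\eqref{OptGuarantee} for every
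\[
K\ \ge\ 16(p-1)MR+8\Bigl\lceil\frac{p-1}2\log_2^+\Bigl(\frac{R^2}{\epsilon^2}\Bigl[1+\frac{8d\ln(2/\delta)}{q^2}\Bigr]\Bigr)\Bigr\rceil .
\]
\end{corollary}

This is Corollary~3.4 of~\cite{DK} with the corrected exponent. The substitution also gives $q^2$ under the logarithm where~\cite{DK} prints $q$, which changes only the constant in front of $\log(1/q)$.

\appendix

\section{Proofs}\label{SectionProofs}

Quasi-self-concordance enters through one Taylor estimate. It is a weak form of~\cite[Lemma~2.7]{Doikov}, and we prove it so that nothing is imported. Write $\|h\|_x^2:=\la\nabla^2f(x)h,h\ra$.

\begin{proposition}\label{PropositionTaylor}
Under Assumption~\ref{AssumptionQSC}, if $M\|h\|\le1$, then
\[
\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|_*\ \le\ M\|h\|_x^2 .
\]
\end{proposition}

\begin{proof}
Since $|\ell'''|\le M\ell''$, the function $e^{-Mz}\ell''(z)$ is nonincreasing and $e^{Mz}\ell''(z)$ is nondecreasing. Hence, for $M|z|\le1$,
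\[
|\ell''(\theta+z)-\ell''(\theta)|\le(e^{M|z|}-1)\,\ell''(\theta)\le2M|z|\,\ell''(\theta).
\]
Integration gives $|\ell'(\theta+z)-\ell'(\theta)-\ell''(\theta)z|\le M\ell''(\theta)z^2$. The definition of $B$ gives $|\la a_i,v\ra|\le\|v\|$ for all $v$, that is, $\|a_i\|_*\le1$. So we may take $\theta=\la a_i,x\ra$ and $z=\la a_i,h\ra$, and the norm in question is at most $\frac Mn\sum_i\ell''(\la a_i,x\ra)\la a_i,h\ra^2=M\|h\|_x^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{LemmaDistance}}

Since $0\in\partial f_\psi(x_f^\star)$ and $\nabla f$ is monotone, \eqref{UConvex} gives
\[
\mu\|x-x_f^\star\|^p\le\la s,x-x_f^\star\ra\le\mu\rho^{p-1}\|x-x_f^\star\| .
\]
Thus $\|x-x_f^\star\|\le\rho$. By convexity, $f_\psi(x)-f_\psi(x_f^\star)\le\la s,x-x_f^\star\ra\le\rho\|s\|_*$. \qed

\subsection{Proof of Lemma~\ref{LemmaStep}}

Put $h=x_{k+1}-x_k$ and $t=M\|h\|$. If $g_k=0$, then $h=0$ and $g_{k+1}=0$, so assume $g_k>0$.

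By~\eqref{Subgradient}, $\psi'(x_{k+1})-\psi'(x_k)=-s_k-H_kh$. Its inner product with $h$ is nonnegative because $\psi$ is convex. Therefore $\|h\|_{x_k}^2+Mg_k\|h\|^2\le g_k\|h\|$, and multiplying by $M$ gives
\[
0\ \le\ M\|h\|_{x_k}^2\ \le\ t(1-t)\,g_k .
\]
In particular $t\le1$. Let $r=\nabla f(x_{k+1})-\nabla f(x_k)-\nabla^2f(x_k)h$. By~\eqref{Subgradient} and Proposition~\ref{PropositionTaylor},
\[
s_{k+1}=r-Mg_kBh,\qquad\|r\|_*\le t(1-t)\,g_k .
\]
The triangle inequality and the convexity of $f_\psi$ now give, respectively,
\[
g_{k+1}\le\|r\|_*+t\,g_k,
\qquad
M(f_{k+1}-f_k)\le M\la s_{k+1},h\ra\le t\|r\|_*-t^2g_k .
\]
The first bound yields $g_{k+1}\le t(2-t)g_k\le g_k$. The sum of the two yields
\[
V_{k+1}-Mf_k\ \le\ (1+t)\|r\|_*+t(1-t)g_k\ \le\ 3t(1-t)g_k\ \le\ \tfrac34g_k,
\]
which is $V_{k+1}\le V_k-\frac14g_k$. \qed

\subsection{Proof of Theorem~\ref{TheoremNewton}}

Suppose that $g_k\le\mu\rho^{p-1}$. Lemma~\ref{LemmaDistance} gives $V_k\le(1+M\rho)g_k$. By~\eqref{Progress} and $V_j\ge0$, every integer $T\ge0$ satisfies
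\[
(T+1)\,g_{k+T}\ \le\ \sum_{j=k}^{k+T}g_j\ \le\ 4V_k\ \le\ 4(1+M\rho)\,g_k .
\]
So $g_{k+T}\le g_k/2$ after $T=\lfloor8(1+M\rho)\rfloor$ steps.

By~\eqref{InitGradient}, $g_0=\mu R^{p-1}$. After $i$ halvings we may therefore take $\rho=2^{-i/(p-1)}R$. The first $I=\lceil\log_2^+(R^{p-1}/\varepsilon^{p-1})\rceil$ halvings take at most
\[
\sum_{i=0}^{I-1}8\bigl(1+2^{-i/(p-1)}MR\bigr)\ \le\ 8I+\frac{8MR}{1-2^{-1/(p-1)}}\ \le\ 8I+16(p-1)MR
\]
steps, where we used $1-2^{-\theta}\ge\theta/2$ on $[0,1]$. This is the right-hand side of~\eqref{Complexity}. From then on $g_K\le2^{-I}g_0\le\mu\varepsilon^{p-1}$ by monotonicity, and Lemma~\ref{LemmaDistance} gives $\|x_K-x_f^\star\|\le\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{PropositionLower}}

Let $d=1$ and $\ell(z)=e^z$. Retain the point $a_1=1$ and withdraw the point $a_2=1/D$, where $D\ge1$. Then $f(x)=e^x$, $u(x)=e^{x/D}$, $B=M=1$ and $\gamma=\frac12$. Take $\psi(x)=\frac cp|x|^p$ and $\mu=2^{2-p}c$, with $c$ defined by
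\[
cD^{p-1}=\tfrac12\bigl(\tfrac1{eD}+e^{-D}\bigr).
\]
This equation says that $x_F^\star=-D$. Also $\pi(x_F^\star)=\frac12|\frac1{eD}-e^{-D}|\le cD^{p-1}$, so $R\le2D$.

Put $z=\ln(2eD^p)\ge1$. Since $c\ge e^{-z}$, we have $f_\psi'(-z)=e^{-z}-cz^{p-1}\le0$, and hence $x_f^\star\ge-z$. By Lemma~\ref{LemmaStep} each step has length at most $1$. So $|x_K-x_f^\star|\le1$ forces
\[
K\ \ge\ D-z-1\ \ge\ \bigl(\tfrac12-o(1)\bigr)R\qquad(D\to\infty).
\]
Finally, $R\ge|x_F^\star-x_f^\star|\ge D-z\to\infty$ by~\eqref{InitGradient} and Lemma~\ref{LemmaDistance}. \qed

\subsection{Proof of Theorem~\ref{TheoremUnlearning}}

If $x_k=x_f^\star$, then $0\in\partial m_k(x_k)$ and the method does not move. Hence $y^\star=x_f^\star+\xi$.

Put $v=x_K-x_f^\star$, and let $\phi_\tau$ be the density of $x_f^\star+\tau v+\xi$. Thus $y^\star$ has density $\phi_0$ and $y_K$ has density $\phi_1$. At each point of $\R^d$, $\ln\phi_\tau$ is quadratic in $\tau$, and the coefficient of $\tau^2$ is $-\|v\|^2/(2\sigma^2)$. So, for every $\lambda$,
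\[
\ln\frac{\phi_{1+\lambda}}{\phi_1}\ =\ \lambda\ln\frac{\phi_1}{\phi_0}-\lambda(\lambda+1)\frac{\|v\|^2}{2\sigma^2}.
\]
Take $L=\ln\frac2\delta$ and $\lambda=2L/q>1$. By~\eqref{Sigma}, $\|v\|^2/\sigma^2\le q^2/(8L)$, so the subtracted term is at most $\lambda^2q^2/(8L)=L/2$. Wherever $\phi_1>e^q\phi_0$, the right-hand side therefore exceeds $2L-L/2>\ln\frac1\delta$, which means $\phi_1<\delta\phi_{1+\lambda}$. Consequently
\[
\phi_1\ \le\ e^q\phi_0+\delta\,\phi_{1+\lambda}\qquad\text{everywhere.}
\]
Integrating over $Y$ gives the first inequality in~\eqref{DefUnlearning}. Exchanging the two centers gives the second.

Finally, $\E\xi=0$ and $\E\|\xi\|^2=\operatorname{tr}(B\cdot\sigma^2B^{-1})=\sigma^2d$. Therefore
\[
\bigl(\E\|y_K-x_f^\star\|\bigr)^2\le\E\|v+\xi\|^2=\|v\|^2+\sigma^2d\le\varepsilon^2+\sigma^2d,
\]
which is the accuracy bound. \qed

\end{document}
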